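\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bquot}{B_{\mathrm{quot}}}
\newcommand{\kexact}{\kappa_{\mathrm{exact}}}
\newcommand{\softmax}{\operatorname{softmax}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{When a Tighter Flatness Bound Is Not a Certificate:\\
A Three-Class Barrier and the Optimal Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The last-layer relative-flatness proxy can exceed the exact curvature contraction by orders of magnitude, even after its softmax gauge is removed. We determine how much of this slack can be discarded before the score stops controlling the average first-order adversarial loss at an empirical-risk minimum. Discarding all of it fails as soon as there are three classes. We construct a global minimum on 1,000 planar examples at which the exact contraction is at most one on every example and the average gradient norm exceeds $10^6$. With $K\geq3$ classes and normalized exact curvature $s\to0$, the best possible bound on the normalized first-order term is $(\mathcal W((K-2)/e)+o(1))/\log(1/s)$, where $\mathcal W$ is Lambert's function. We then characterize the scores between the exact contraction and the proxy that do certify. For classifiers with affinely independent rows there is a smallest one, up to constant factors. On confident predictions it adds to the exact contraction a term in which the proxy's confidence factor is squared. No higher power suffices.
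\end{abstract}

\section{Introduction}

Relative flatness measures the curvature of a loss on the scale of the classifier's weights \citep{petzka2021relative}. A tractable upper bound on it has served as a regularizer \citep{han2025flatness} and as the basis of a robustness certificate at empirical-risk minima \citep{walter2026flatness}.

\citet{opazo2026} refuted that certificate with a binary example: it omits a first-order term that survives at a minimum. The repair proposed there computes the missing term from the labels. The same paper replaces the proxy by a gauge-invariant quotient, and reports that this quotient is still about a hundred times larger than the exact contraction.

These findings leave open whether flatness can bound the first-order term itself. The binary counterexample excludes expressions that are sublinear in the radius near zero, but it does not exclude a linear term whose coefficient depends on curvature. They also leave open whether the remaining slack in the proxy can safely be removed.

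We show that the two questions have a common answer. At a minimum, uncertainty between two nearby classes can balance confident errors between two distant ones. Exact curvature is small in both places, while the gradient at the errors is large. A certifying score must therefore charge uncertainty at the scale of the most distant pair of classes, and we find the least charge that suffices.

We prove three results.

\begin{itemize}
\item \textbf{Counterexample.} With three classes, no function of the exact contraction bounds the first-order term at a global minimum, even on average. The violation grows exponentially with the sample size (Proposition~\ref{prop:example}).

\item \textbf{Sharp barrier.} If the row diameter of the classifier is also known, the best bound decays only as the inverse logarithm of exact curvature. We determine it up to absolute constants for every $K\geq3$, and find its exact leading constant (Proposition~\ref{prop:barrier}).

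\item \textbf{Optimal repair.} For classifiers with affinely independent rows, a score between the exact contraction and the quotient certifies if and only if it dominates one explicit score up to a constant (Corollary~\ref{cor:iff}).
\end{itemize}

\section{Preliminaries}

\subsection{Two flatness scores and the first-order term}

Let $W\in\R^{K\times d}$ have rows $w_1,\dots,w_K$ and row diameter $D=\max_{i,j}\norm{w_i-w_j}>0$. Vector norms are Euclidean and logarithms are natural. Write $\Pi=I-K^{-1}\one\one^\top$ and $W_c=\Pi W$. An example $(h,y)$ has probabilities $p=\softmax(Wh)$, loss $\ell=-\log p_y$ and feature gradient $g=W^\top(p-e_y)$. A bar denotes the average over a finite sample, with repetitions allowed. We call $W$ a \emph{minimizer} if it globally minimizes the risk $R=\bar\ell$. By convexity, this is equivalent to $\nabla R(W)=0$.

\paragraph{The scores.}
Define
\[
G=1-\norm p^2,\qquad
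\tau=\sum_kp_k\norm{w_k-W^\top p}^2=\frac12\sum_{i,j}p_ip_j\norm{w_i-w_j}^2,\qquad
\beta=\norm{W_c}_F^2\,G.
\]
The exact contraction and quotient proxy of \citet{opazo2026} are $\kexact=\norm h^2\tau$ and $\Bquot=\norm h^2\beta$. We omit their common factor $\norm h^2$. Section~\ref{sec:scalar} shows that our lower bounds persist when it equals one. Since $D^2/2\leq\norm{W_c}_F^2\leq KD^2/2$,
\begin{equation}
\tau\leq\tfrac12D^2G\leq\beta\leq\tfrac K2D^2G.
\label{eq:order}
\end{equation}
For $K=2$ we have $\tau=\beta$.

\paragraph{The first-order term.}
Let $A(\rho)$ be the average, over the sample, of the largest loss increase caused by a feature perturbation of norm at most $\rho$. Define the \emph{slope} $\sigma=\overline{\norm g}$. Then
\begin{equation}
\rho\sigma\leq A(\rho)\leq\rho\sigma+D^2\rho^2/8\qquad(\rho\geq0).
\label{eq:slope}
\end{equation}
The left inequality is convexity, and the right one is the average of Proposition~4 of \citet{opazo2026}. A lower bound on $\sigma$ thus obstructs certification at every radius, and an upper bound gives a certificate at every radius.

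\subsection{Tightenings and certification}

A \emph{tightening} is any function $T(W,p)$ with $\tau\leq T\leq\beta$. It is a valid curvature upper bound that is at least as tight as the quotient. No regularity is assumed. A score $T$ \emph{certifies} if there is a constant $C$, which may depend on $K$, such that every minimizer satisfies
\begin{equation}
\sigma\leq C\sqrt{\bar T}.
\label{eq:certifies}
\end{equation}

The square root is forced by scaling. Suppose $T(cW,p)=c^2T(W,p)$ for $c>0$, and $\sigma\leq F(\bar T)$ at every minimizer for some real-valued $F$. The map $(W,h)\mapsto(cW,h/c)$ preserves minimizers and multiplies $\sigma$ by $c$. Rescaling to $\bar T=1$ gives Equation~\eqref{eq:certifies} with $C=F(1)$.

\subsection{Relation to prior work}

The closest result is the binary counterexample of \citet{opazo2026}, which cannot distinguish $\tau$ from $\beta$. \citet{walter2026flatness} observe that confidently wrong predictions are flat, and \citet{morosini2026} connect calibration with curvature through margins. The slope is a standard measure of vulnerability \citep{simongabriel2019}. If labels are drawn from the model, then $\mathbb E\norm g^2=\tau$. Such information identities can fail under misspecification \citep{kunstner2019}, and we assume nothing about the labels.

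Our tools have earlier sources. The equality of loss and entropy at an optimal temperature appears in \citet{guo2017}. Adding examples to cancel a gradient is the KKT attack of \citet{koh2022}. \citet{lu2023} study the convex set of attainable gradients, derive a scalar necessary condition involving Lambert's function, and prove it sufficient for two classes. Proposition~\ref{prop:realize} combines their viewpoint with the classical proof that a simplex is Minkowski indecomposable \citep{shephard1963}. Our contribution is the barrier for exact curvature and the characterization of certifying upper bounds, for which we know no earlier counterpart.

\section{Many stationarity equations, one scalar constraint}
\label{sec:scalar}

Let $H$ be the Shannon entropy of $p$, and set
\[
m=\log\frac{p_{\max}}{p_y},\qquad
\gamma=\sum_kp_k\log\frac{p_{\max}}{p_k}=H+\log p_{\max}.
\]
Here $m$ is the margin by which the example is misclassified, whereas $\gamma$ does not depend on the label. Put $a=1-p_{\max}\leq G$. Concavity gives $H\leq-(1-a)\log(1-a)+a\log(K/a)\leq a\log(eK/a)$, so
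\begin{equation}
0\leq\gamma\leq H\leq\min\{\log K,\;G\log(eK/G)\}.
\label{eq:entropy}
\end{equation}
The function $x\log(eK/x)$ is increasing and concave on $[0,1]$, so the same bounds hold for the averages.

Since $Wh$ and $\log p$ differ by a multiple of $\one$,
\begin{equation}
\langle W,\nabla R(W)\rangle=\overline{(p-e_y)^\top\log p}=\bar\ell-\bar H=\bar m-\bar\gamma.
\label{eq:budget}
\end{equation}
Every minimizer therefore has $\bar\ell=\bar H$ and $\bar m=\bar\gamma$. Next, $g=\sum_kp_k(w_k-w_y)$, and the term $k=y$ in the definition of $\tau$ equals $p_y\norm g^2$. Hence
\begin{equation}
\norm g\leq D(1-p_y),\qquad \norm g^2\leq e^\ell\tau\leq Ke^m\tau.
\label{eq:gradient}
\end{equation}
Splitting the sample at $\ell=L$ or at $m=L$ and applying Markov's inequality shows that, at a minimizer and for every $L>0$,
\begin{equation}
\sigma\leq\sqrt{e^L\bar\tau}+\frac{D\bar H}{L},\qquad
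\sigma\leq\sqrt{Ke^L\bar\tau}+\frac{D\bar\gamma}{L}.
\label{eq:split}
\end{equation}

For lower bounds we need to know that the other stationarity equations add nothing. A \emph{design} is a finite list of pairs $(p,y)$ with positive weights summing to one, where $p$ lies in the closed simplex and $p_y>0$. Bars over a design denote weighted averages.

\begin{proposition}[Realizing a design]
\label{prop:realize}
Suppose $W$ has affinely independent rows and a design satisfies $\bar m<\bar\gamma$. There is a sequence of finite samples, each having $W$ as a minimizer, with the following property. For each pair $(p,y)$ of the design, the samples contain copies of an example with label $y$, in a proportion tending to the weight of the pair. Its probability vector tends to $p$, and equals $p$ if $p$ is interior. In particular, $\sigma$ and $\bar\tau$ tend to their design values.
\end{proposition}

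\begin{proof}
Let $\mathcal M=\{X\in\R^{K\times d}:\one^\top X=0\}$, and let $Q\subseteq\mathcal M$ be the set of gradients $\nabla R(W)$ of all finite samples. Merging samples shows that $Q$ is closed under rational convex combinations, so it is dense in its convex hull. We first prove that
\begin{equation}
\{X\in\mathcal M:\langle W,X\rangle\geq0\}\subseteq Q.
\label{eq:halfspace}
\end{equation}

Consider the map $(h_1,\dots,h_K)\mapsto K^{-1}\sum_k(\softmax(Wh_k)-e_k)h_k^\top$, which takes values in $Q$. It vanishes at the origin. If the $h_k$ are stacked as rows, its derivative there is multiplication by $-\Pi/K$, which is onto $\mathcal M$. Thus $Q$ contains a neighborhood $U$ of zero in $\mathcal M$.

Now suppose $V\in\mathcal M$, with rows $v_k$, and $\langle V,\cdot\rangle$ is bounded below on $Q$. Let class $i$ have the unique largest logit at $h$. Testing the single example $(th,j)$ as $t\to\infty$ gives $(v_i-v_j)^\top h\geq0$. By affine independence, the features at which exactly $i$ and $j$ share the largest logit form a nonempty relatively open subset of $(w_i-w_j)^\perp$. Approaching this set from both sides shows that $v_i-v_j$ annihilates it. Hence $v_i-v_j=\lambda_{ij}(w_i-w_j)$ with $\lambda_{ij}\geq0$. For distinct $i,j,k$,
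\[
\lambda_{ij}(w_i-w_j)+\lambda_{jk}(w_j-w_k)=\lambda_{ik}(w_i-w_k),
\]
and independence forces the three coefficients to agree. Therefore $V=\lambda W_c$ for some $\lambda\geq0$.

Take $X\in\mathcal M$ with $\langle W,X\rangle\geq0$. If $2X$ were outside the convex hull of $Q$, separation would give a nonzero $V\in\mathcal M$ with $\langle V,2X\rangle\leq\inf_Q\langle V,\cdot\rangle$. The infimum is negative because $U\subseteq Q$. But the preceding paragraph gives $\langle V,X\rangle=\lambda\langle W,X\rangle\geq0$, a contradiction. By density, some $Y\in Q$ has $2X-Y\in U$. Then $X=\frac12Y+\frac12(2X-Y)\in Q$, proving Equation~\eqref{eq:halfspace}.

Finally, move the boundary vectors of the design slightly into the interior and approximate the weights by rationals. Continuity preserves $\bar m<\bar\gamma$. Affine independence makes every interior vector attainable by a feature, so we obtain a finite sample. Its gradient $X_0$ has $\langle W,X_0\rangle<0$ by Equation~\eqref{eq:budget}. For each integer $j\geq1$, Equation~\eqref{eq:halfspace} supplies a sample with gradient $-jX_0$. Merging the two in proportions $j:1$ gives gradient zero. Let $j\to\infty$ while refining the approximation. The added examples do not affect the limits, because $\norm g$ and $\tau$ are bounded for fixed $W$.
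\end{proof}

\paragraph{Normalizing the features does not help.}
Given a sample, choose $b>\max\norm h$. Replace each feature by the two unit vectors $(h,\pm\sqrt{b^2-\norm h^2})/b$ with the same label, and replace $W$ by $b[W,0]$. Probabilities are unchanged and the new gradient column cancels in pairs, so minimizers remain minimizers. Both $\sigma$ and $D$ are multiplied by $b$, and each explicit score in this paper by $b^2$. The scale-invariant lower bounds for these scores therefore also hold on unit features, where $\tau=\kexact$ and $\beta=\Bquot$.

\section{From exact curvature to a three-class barrier}

We start with an explicit example that does not use Proposition~\ref{prop:realize}.

\begin{proposition}[A flat minimum with exponential slope]
\label{prop:example}
For every integer $N\geq400$, there are $n=2N+4$ examples in $\R^2$ with three classes, and a minimizer that misclassifies only four of them, such that
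\[
\norm h\geq1\ \text{ and }\ \kexact\leq1\ \text{ on every example},\qquad
\sigma\geq\frac3n\,e^{N/25}.
\]
The classifier remains optimal if a bias is also trained. For $n=1000$, the slope exceeds $10^6$.
\end{proposition}

\begin{proof}
Call the classes $0,+,-$. Let $M=e^{N/25}$, $w_0=(M,0)$ and $w_\pm=(0,\pm1)$. The feature $(x/M,u)$ has logits $(x,u,-u)$, so
\[
q:=p_0=\frac{e^x}{e^x+2\cosh u},\qquad p_+-p_-=(1-q)\tanh u.
\]
In the coordinates $(x,u)$, take $N$ copies of $(-N,1)$ with label $+$, one copy of $(t,1)$ with label $+$, and one copy of $(x_3,u_3)$ with label $0$. Let $q_1,q_2,q_3$ be their values of $q$. Add the mirror image of every example, obtained by negating $u$ and exchanging the labels $\pm$.

Let $r=p-e_y$. Mirroring preserves $r_0$ and negates $r_+-r_-$, so the sums of $r_0u$, $r_+-r_-$ and $(r_+-r_-)x$ vanish. The weight and bias gradients are therefore zero once the sums of $r_0$, $r_0x$ and $(r_+-r_-)u$ vanish. These three conditions are
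\begin{align}
1-q_3&=Nq_1+q_2,\label{eq:ex1}\\
(1-q_3)x_3&=q_2t-N^2q_1,\label{eq:ex2}\\
(1-q_3)u_3\tanh u_3&=N+1-(N+q_3)\tanh1,\label{eq:ex3}
\end{align}
where the first was used to simplify the third.

Let $t\in[0.11N,0.13N]$. Then $q_1\leq e^{-N}$ and $3e^{-t}\leq1-q_2\leq4e^{-t}$. Use Equations~\eqref{eq:ex1} and~\eqref{eq:ex2} to define $q_3$ and $x_3$. This gives
\[
2e^{-t}\leq q_3\leq4e^{-t},\qquad
x_3=t-\frac{Nq_1(t+N)}{1-q_3}\in[t-1,t].
\]
Define $u_3>0$ by $2\cosh u_3=e^{x_3}(1-q_3)/q_3$, so that the third example has the required probability $q_3$. Then $2t-4\leq u_3\leq2t$. All these quantities are continuous in $t$. The right side of Equation~\eqref{eq:ex3} lies in $[0.238N,\,0.239N+1]$. Its left side is at most $0.22N$ at $t=0.11N$, and at least $0.99(0.26N-4)>0.239N+1$ at $t=0.13N$. Some intermediate $t$ solves it, and convexity gives global optimality.

Summing the variances of the two row coordinates gives
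\[
\tau\leq(M^2+1)q(1-q)+(1-q)\sech^2u.
\]
Examples of the first type are correctly classified, with $\tau\leq0.43$ and $1\leq\norm h^2\leq2$. The other four have $\tau\leq5M^2e^{-t}\leq5e^{-0.03N}$ and $1\leq\norm h^2\leq0.07N^2$. For them, $\kexact\leq0.35N^2e^{-0.03N}<1$. Each of the four also has $\norm g\geq M|r_0|\geq0.99M$, which proves the bound on $\sigma$. At $N=498$ this bound exceeds $1.3\times10^6$.
\end{proof}

Exponential growth is the most that can occur. At a minimizer the total loss is at most $n\log K$, so Equation~\eqref{eq:gradient} gives $\sigma\leq K^{n/2}\sqrt{\bar\tau}$.

A certificate could also use $D$, as Equation~\eqref{eq:slope} does. To measure the best such certificate, let $\Sigma_K(s)$ be the supremum of $\sigma/D$ over all dimensions, samples and minimizers with $\bar\tau\leq sD^2$.

\begin{proposition}[Sharp logarithmic barrier]
\label{prop:barrier}
For $K\geq3$ and $0<s\leq1/2$,
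\begin{equation}
\frac1{10}\min\Big\{1,\frac{\log K}{\log(1/s)}\Big\}\leq\Sigma_K(s)\leq4\min\Big\{1,\frac{\log K}{\log(1/s)}\Big\}.
\label{eq:barrier}
\end{equation}
Moreover, if $\omega=\mathcal W((K-2)/e)$ is the positive solution of $\omega e^\omega=(K-2)/e$, then
\[
\lim_{s\to0}\Sigma_K(s)\log(1/s)=\omega.
\]
\end{proposition}

\begin{proof}
We first recall, following \citet{lu2023}, that $\omega$ is the maximum of $\gamma$ over vectors supported on at most $K-1$ classes. Put $k=K-2$, $a=1-p_{\max}>0$ and $x=\log(k(1-a)/a)\geq0$. Concavity gives $\gamma\leq ax=kx/(k+e^x)$, with equality when the $k$ remaining classes are equally likely. The last expression is maximized at $x=1+\omega$, where it equals $\omega$.

For the lower bounds, let $0<\eta<\sqrt s$ and take the rows
\begin{equation}
w_1=e_1,\qquad w_j=\eta e_j\quad(2\leq j\leq K).
\label{eq:family}
\end{equation}
They are affinely independent, and $D=\norm{w_1-w_2}\geq1$. Set $L=\log(1/s)$ and $\alpha=\omega/(\omega+L)$. Our design has two pairs. The first has weight $1-\alpha$, maximizes $\gamma$ on classes $2,\dots,K$, and is labeled by its most likely class. It has $m=0$, $\gamma=\omega$ and $\tau\leq\eta^2<sD^2$. The second has weight $\alpha$, probabilities $(s,1-s,0,\dots,0)$ and label $1$. It has $m<L$, $\tau<sD^2$ and $\norm g=(1-s)D$. Since $\bar m<\alpha L=(1-\alpha)\omega\leq\bar\gamma$, Proposition~\ref{prop:realize} yields
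\[
\Sigma_K(s)\geq\frac{(1-s)\,\omega}{\omega+\log(1/s)}.
\]
This proves the lower half of the limit. It also proves the lower bound in Equation~\eqref{eq:barrier}, because $\omega\geq\frac14\log K$. The latter is equivalent to $\frac e4K^{1/4}\log K\leq K-2$, which holds at $K=3$ and persists because the left side has derivative below one.

For the upper bound in Equation~\eqref{eq:barrier}, we always have $\sigma\leq D$. The first part of Equation~\eqref{eq:split}, with $L=\frac12\log(1/s)$, gives
\[
\frac\sigma D\leq s^{1/4}+\frac{2\log K}{\log(1/s)}\leq\frac{4/e+2\log K}{\log(1/s)}\leq\frac{4\log K}{\log(1/s)}.
\]

For the upper half of the limit, fix $\epsilon\in(0,1)$. The function $\gamma$ is continuous on the simplex and at most $\omega$ on its boundary. By compactness, $\gamma\leq\omega+\epsilon+C_\epsilon p_{\min}$ for a constant $C_\epsilon$ depending only on $\epsilon$ and $K$. A pair of rows at distance $D$ contributes at least $p_{\min}^2D^2$ to $\tau$, so $\overline{p_{\min}}\leq\sqrt s$. The second part of Equation~\eqref{eq:split}, with $L=(1-\epsilon)\log(1/s)$, now gives
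\[
\Sigma_K(s)\leq\sqrt K\,s^{\epsilon/2}+\frac{\omega+\epsilon+C_\epsilon\sqrt s}{(1-\epsilon)\log(1/s)}.
\]
Multiply by $\log(1/s)$, then let $s\to0$ and $\epsilon\to0$ in that order.
\end{proof}

\paragraph{The looser score has no such barrier.}
If $\bar\beta\leq sD^2$ with $s\leq1/2$, then $\bar G\leq2s$, and Equations~\eqref{eq:entropy}--\eqref{eq:gradient} give $\sigma/D\leq\bar\ell=\bar H\leq2s\log(eK/(2s))$. To guarantee $\sigma\leq\epsilon D$ for $\epsilon<1/10$, a normalized quotient of order $\epsilon/\log(K/\epsilon)$ is enough. With $K\geq3$, normalized exact curvature must be as small as $K^{-\Theta(1/\epsilon)}$.

\section{From the barrier to the tightest certifying bound}

Some of the slack between $\tau$ and $\beta$ must therefore be kept. To identify it, define
\[
f(x)=\frac{x}{\log(e+1/x)},\quad f(0)=0,\qquad\quad
T_\star=\tau+D^2f(\gamma)^2.
\]
The score $T_\star$ is invariant under common-row shifts and uses no labels. The function $f$ is continuous and increasing. It is also convex, since $f(x)=x\varphi(1/x)$ for the convex function $\varphi(v)=1/\log(e+v)$. On confident predictions, the logarithm in $f$ cancels the one in $\gamma$.

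\begin{proposition}[Size of the correction]
\label{prop:size}
Every $p$ satisfies $f(\gamma)\leq f(H)\leq4G\log(eK)$. If $p_{\max}\geq2/3$, then also $f(\gamma)\geq G/6$.
\end{proposition}

\begin{proof}
We may assume $G>0$. Let $\Lambda=\log(eK/G)$, so that $f(H)\leq f(G\Lambda)$ by Equation~\eqref{eq:entropy}. If $\Lambda\leq4\log(eK)$, use $f(x)\leq x$. Otherwise $\Lambda\leq e^{\Lambda/2}$ gives
\[
\frac1{G\Lambda}=\frac{e^\Lambda}{eK\Lambda}\geq e^{\Lambda/4},
\]
and hence $f(G\Lambda)\leq4G$.

For the lower bound, put $a=1-p_{\max}\leq1/3$ and $\lambda=\log((1-a)/a)\geq\log2$. Every other class has probability at most $a$, so $\gamma\geq a\lambda$. Since $1/a\leq\frac32e^\lambda$ and $e^\lambda\geq2$, we have $e+1/(a\lambda)\leq4e^\lambda\leq e^{3\lambda}$. Thus $f(\gamma)\geq a/3\geq G/6$.
\end{proof}

\begin{proposition}[The correction is sufficient]
\label{prop:sufficient}
Every classifier and sample with $\langle W,\nabla R(W)\rangle\leq0$ satisfy
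\[
\sigma\leq\sqrt{(4K+1)\,\bar T_\star}\qquad\text{and}\qquad
\sigma\leq2\sqrt{\bar\tau}+4\log(eK)\,D\,\bar G.
\]
\end{proposition}

\begin{proof}
Let $(u,x,k)$ stand for either $(m,\bar\gamma,K)$ or $(\ell,\bar H,1)$. In both cases $u\geq0$, $\bar u\leq x$ and $\norm g^2\leq ke^u\tau$, by Equations~\eqref{eq:budget} and~\eqref{eq:gradient}. We claim that
\begin{equation}
\sigma\leq2\sqrt{k\bar\tau}+Df(x).
\label{eq:master}
\end{equation}
If $x=0$, then $u$ vanishes on the sample and the claim is immediate. Otherwise set $L=\log(e+1/x)$. For $0\leq u\leq L$ we have $e^u\leq e+u/x$, as one sees by treating $u\leq1$ and $u>1$ separately. By Cauchy--Schwarz, the examples with $u\leq L$ contribute at most
\[
\sqrt{k\bar\tau}\,\sqrt{e+\bar u/x}\leq2\sqrt{k\bar\tau}
\]
to $\sigma$. The others form a fraction at most $x/L=f(x)$ of the sample and have $\norm g\leq D$. This proves Equation~\eqref{eq:master}.

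In the first case, Jensen's inequality gives $f(\bar\gamma)^2\leq\overline{f(\gamma)^2}$, and Cauchy--Schwarz on the two terms of Equation~\eqref{eq:master} gives the first bound. In the second case, Jensen's inequality and Proposition~\ref{prop:size} give $f(\bar H)\leq4\bar G\log(eK)$.
\end{proof}

The hypothesis covers minimizers, stationary points under weight decay, and classifiers whose temperature is optimal on the sample. Substitution into Equation~\eqref{eq:slope} gives a certificate at every radius whose value does not involve the labels. The converse holds for each classifier separately.

\begin{proposition}[The correction is necessary]
\label{prop:necessary}
Fix $W$ with affinely independent rows and a function $T$ with $0\leq T\leq\beta$. Suppose that, for some $C\geq1$, the bound $\sigma\leq C\sqrt{\bar T}$ holds on every sample for which $W$ is a minimizer. Then every interior $p$ satisfies
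\[
T(W,p)\geq\frac{D^2f(\gamma(p))^2}{128\,C^2\log^2(44C^2K)}.
\]
\end{proposition}

\begin{proof}
Write $\gamma=\gamma(p)$, which we may assume is positive, and set
\[
L=2\log\big(16C^2K(e+1/\gamma)\big),\qquad\alpha=\frac{\gamma}{2L}.
\]
Then $L\geq1$, and $\alpha\leq1/2$ because $\gamma\leq\log K\leq L$. Choose $i,j$ with $\norm{w_i-w_j}=D$. Give weight $1-\alpha$ to $p$, labeled by a most likely class. Give weight $\alpha$ to the vector $e^{-L}e_i+(1-e^{-L})e_j$, labeled $i$. The second pair has $m<L$ and $\norm g\geq D/2$. It also has $G\leq2e^{-L}$, so $\beta\leq KD^2e^{-L}$ by Equation~\eqref{eq:order}.

This design satisfies $\bar m<\alpha L\leq(1-\alpha)\gamma\leq\bar\gamma$. Apply the assumed certificate to the samples from Proposition~\ref{prop:realize}. They reproduce $p$ exactly, and on all other examples we bound $T$ by the bounded continuous function $\beta$. In the limit,
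\[
\frac{\alpha^2D^2}{4}\leq C^2\big(T(W,p)+\alpha KD^2e^{-L}\big).
\]
Since $e^L\geq Le^{L/2}\geq16C^2KL/\gamma=8C^2K/\alpha$, the term $C^2\alpha KD^2e^{-L}$ is at most half of the left side. Therefore
\[
T(W,p)\geq\frac{\alpha^2D^2}{8C^2}=\frac{D^2\gamma^2}{32C^2L^2}.
\]
The result follows from $L\leq2\log(44C^2K)\log(e+1/\gamma)$.
\end{proof}

\begin{corollary}[The smallest certifying tightening]
\label{cor:iff}
Fix $K$ and consider classifiers with affinely independent rows. A tightening $T$ certifies if and only if there is $c>0$ such that $T(W,p)\geq c\,T_\star(W,p)$ for all such $W$ and all interior $p$. The score $\min\{T_\star,\beta\}$ is a certifying tightening, and is thus the smallest one up to constant factors.
\end{corollary}

\begin{proof}
Sufficiency is Proposition~\ref{prop:sufficient}. For necessity, average the inequality $T\geq\tau$ with Proposition~\ref{prop:necessary}. Finally, Proposition~\ref{prop:size} and Equation~\eqref{eq:order} give $T_\star\leq(1+32\log^2(eK))\beta$, so $\min\{T_\star,\beta\}$ dominates a constant multiple of $T_\star$.
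\end{proof}

\begin{corollary}[The confidence factor can be squared, and no more]
\label{cor:square}
For $K\geq3$ and $\theta\geq1$, the score $T_\theta=\tau+D^2(1-\norm p^2)^\theta$ certifies if and only if $\theta\leq2$. For $\theta\leq2$ one may take $C=5\log(eK)$.
\end{corollary}

\begin{proof}
For $\theta\leq2$, use the second bound of Proposition~\ref{prop:sufficient}, the inequality $\bar G^2\leq\overline{G^\theta}$, and Cauchy--Schwarz. Conversely, suppose $T_\theta$ certifies. Since $T_\theta/3\leq\beta$, Propositions~\ref{prop:size} and~\ref{prop:necessary} give a constant $c>0$ with $T_\theta\geq cD^2G^2$ whenever the rows are affinely independent and $p_{\max}\geq2/3$. Continuity extends this to boundary vectors. Take the rows in Equation~\eqref{eq:family} and $p=(0,1-a,a,0,\dots,0)$ with $0<a\leq1/3$. Letting $\eta\to0$ gives $G^\theta\geq cG^2$, and letting $a\to0$ forces $\theta\leq2$.
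\end{proof}

On predictions with $p_{\max}\geq2/3$, the closed form $T_2$ is therefore optimal up to factors polylogarithmic in $K$. The same estimates also show for which individual classifiers exact curvature is adequate.

\begin{corollary}[The cost of exactness for a given classifier]
\label{cor:aspect}
Let $W$ have affinely independent rows, smallest row distance $\delta$, and aspect ratio $\chi=D/\delta$. Let $C(W)$ be the least $C\geq1$ such that $\sigma\leq C\sqrt{\bar\tau}$ whenever $W$ is a minimizer. There are absolute constants $c_1,c_2>0$ with
\[
c_1\frac{\chi}{\log(K\chi)}\leq C(W)\leq c_2\frac{\chi\log K}{\log(e\chi)}.
\]
\end{corollary}

\begin{proof}
We have $\tau\geq\delta^2G/2$, so Equation~\eqref{eq:entropy} gives
\[
\bar H\leq(2+\log K)\sqrt{\bar G}\leq(2+\log K)\sqrt{2\bar\tau}/\delta.
\]
The first part of Equation~\eqref{eq:split}, with $L=\log(e\chi)$, proves the upper bound.

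For the lower bound, apply Proposition~\ref{prop:necessary} to $T=\tau$ and $C=C(W)$. Let $p$ tend to the vector with masses $2/3$ and $1/3$ on a closest pair of rows. There $\tau=2\delta^2/9$ and $\gamma=\frac13\log2$, so $C\log(44C^2K)\geq c_0\chi$ for an absolute $c_0>0$. Either $C\geq\chi$, or the logarithm is at most $8\log(K\chi)$. Both cases give the claim.
\end{proof}

\section{Limitations and conclusion}

Our results are worst-case statements about the sample on which the classifier is stationary. We do not measure how closely trained networks approach them, and input-space guarantees still require a Lipschitz bound on the feature map. The necessity result assumes a bias-free head with affinely independent rows. Independence is generic when $d\geq K-1$, and narrower heads may admit smaller scores. The constants in Corollary~\ref{cor:iff} depend on $K$, and we have not optimized that dependence.

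Under these assumptions, the question of how far the quotient proxy can be tightened has a complete answer up to constants. From three classes on, the exact contraction controls the first-order loss only at an inverse-logarithmic rate. The smallest upper bound that certifies is $T_\star$, which on confident predictions has the order of $\tau+D^2(1-\norm p^2)^2$.

\begin{thebibliography}{99}

\bibitem[Guo et~al.(2017)]{guo2017}
C.~Guo, G.~Pleiss, Y.~Sun, and K.~Q. Weinberger.
On calibration of modern neural networks. In \emph{ICML}, 2017.

\bibitem[Han et~al.(2025)]{han2025flatness}
T.~Han, L.~Adilova, H.~Petzka, J.~Kleesiek, and M.~Kamp.
Flatness is necessary, neural collapse is not: Rethinking generalization via grokking. In \emph{NeurIPS}, 2025.

\bibitem[Koh et~al.(2022)]{koh2022}
P.~W. Koh, J.~Steinhardt, and P.~Liang.
Stronger data poisoning attacks break data sanitization defenses. \emph{Machine Learning}, 111:1--47, 2022.

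\bibitem[Kunstner et~al.(2019)]{kunstner2019}
F.~Kunstner, L.~Balles, and P.~Hennig.
Limitations of the empirical Fisher approximation for natural gradient descent. In \emph{NeurIPS}, 2019.

\bibitem[Lu et~al.(2023)]{lu2023}
Y.~Lu, G.~Kamath, and Y.~Yu.
Exploring the limits of model-targeted indiscriminate data poisoning attacks. In \emph{ICML}, 2023. arXiv:2303.03592.

\bibitem[Morosini et~al.(2026)]{morosini2026}
A.~Morosini, M.~Gjika, T.~Poggio, and P.~Beneventano.
Too sharp, too sure: When calibration follows curvature. arXiv:2604.20614, 2026.

\bibitem[Opazo(2026)]{opazo2026}
V.~Opazo.
When a flatness proxy is not a function: Robustness certificates and training interventions. arXiv:2609.38540, 2026.

\bibitem[Petzka et~al.(2021)]{petzka2021relative}
H.~Petzka, M.~Kamp, L.~Adilova, C.~Sminchisescu, and M.~Boley.
Relative flatness and generalization. In \emph{NeurIPS}, 2021.

\bibitem[Shephard(1963)]{shephard1963}
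G.~C. Shephard.
Decomposable convex polyhedra. \emph{Mathematika}, 10:89--95, 1963.

\bibitem[Simon-Gabriel et~al.(2019)]{simongabriel2019}
C.-J. Simon-Gabriel, Y.~Ollivier, L.~Bottou, B.~Sch\"olkopf, and D.~Lopez-Paz.
First-order adversarial vulnerability of neural networks and input dimension. In \emph{ICML}, 2019.

\bibitem[Walter et~al.(2026)]{walter2026flatness}
N.~P. Walter, L.~Adilova, J.~Vreeken, and M.~Kamp.
When flatness does (not) guarantee adversarial robustness. In \emph{ICLR}, 2026. arXiv:2510.14231.

\end{thebibliography}

\end{document}
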